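# EXACT OR WORST POSSIBLE: SCHATTEN $p$-NORM RELAXATION FOR SEMIDEFINITE RANK MINIMIZATION WITH A GENERALIZED LYAPUNOV EQUATION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Xiu proved that Schatten $p$-norm minimization, $0<p\le 1$, finds the minimal rank semidefinite solution of a feasible extended Lyapunov equation $AX+XA^\top+WXW^\top+BB^\top=0$. In this paper, the term $WXW^\top$ is replaced by an arbitrary linear map $\Pi$ on the real symmetric $n\times n$ matrices. For every $\Pi$ and every such $p$, the worst-case rank error of the relaxation over all $A$ and $B$ is determined. If $\Pi$ is cross-positive, the relaxation is always exact. For every other $\Pi$, there are $A$ and $B$ for which all minimizers have rank at least $n-1$, although the equation has a solution of the least rank that a nonzero semidefinite solution can have for any $A$ and $B$. It is also shown that cross-positivity is characterized by each of three properties, required for all feasible data: existence of a least solution, uniqueness of the minimal rank solution, and equivalence with the relaxation.

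**Key words.** Semidefinite rank minimization, Exact relaxation, Schatten $p$-norm, Generalized Lyapunov equation, Cross-positive map.

**AMS subject classifications.** 15A24, 15B48, 90C22, 90C59.

## 1. Introduction

Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its positive semidefinite cone. Minimizing the rank over an affine section of $\mathcal S^n_+$ is NP-hard in general, so the rank is often replaced by $\|X\|_p^p=\sum_i\lambda_i(X)^p$ with $p\in(0,1]$. It is therefore useful to know which structures make this replacement exact.

Several such structures come from system control. Mesbahi and Papavassilopoulos [10] proved that trace minimization yields minimal rank for a class of matrix inequalities, and Parrilo and Khatri [11] treated inequalities defined by cone-preserving maps. Luo, Tao and Xiu [8] studied Lyapunov equations over symmetric cones. Luo and Xiu [9] showed that a feasible extended Lyapunov equation has a least semidefinite solution, which is the unique minimizer of the rank and of every $\|X\|_p^p$.

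In this paper, we ask how far the noise term $WXW^\top$ of [9] can be generalized, and how much is lost beyond that point. For a linear map $\Pi:\mathcal S^n\to\mathcal S^n$ and $A,B\in\mathbb R^{n\times n}$, let
$$\mathcal F(A,B):=\{X\in\mathcal S^n_+:\ AX+XA^\top+\Pi(X)+BB^\top=0\},$$
and consider
$$(P_0)\quad\min\{\operatorname{rank}(X):X\in\mathcal F(A,B)\},\qquad (P_p)\quad\min\{\|X\|_p^p:X\in\mathcal F(A,B)\}.$$
Both problems have solutions when they are feasible. The *worst-case gap* is
$$g_p(\Pi):=\max_{A,B:\ \mathcal F(A,B)\ne\emptyset}\Big(\min_{X\text{ solves }(P_p)}\operatorname{rank}(X)-\min_{X\in\mathcal F(A,B)}\operatorname{rank}(X)\Big).$$
Ties are thus broken in favor of the relaxation. As in [9], no stability condition is imposed on $A$.

The answer involves two notions. The map $\Pi$ is *cross-positive* [12] if $v^\top\Pi(uu^\top)v\ge0$ whenever $u^\top v=0$. In the language of Gowda and Tao [4], this says that $-\Pi$ is a Z-transformation. Next, put
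$$\rho(\Pi):=\min\{\operatorname{rank}(X):\ 0\ne X\in\mathcal S^n_+,\ \ z^\top\Pi(X)z\le0\ \text{ for all }z\in\ker X\}.$$
This is the least rank of a nonzero matrix that is feasible for some $A$ and $B$. We prove that, for every $p\in(0,1]$,
$$g_p(\Pi)=\begin{cases}0,&\text{if $\Pi$ is cross-positive},\\ n-1-\rho(\Pi),&\text{otherwise}.\end{cases}\tag{1.1}$$

When $B\neq0$, every singular feasible matrix has rank error at most $n-1-\rho(\Pi)$. So once cross-positivity fails, however slightly, the relaxation has no better worst-case guarantee than an arbitrary singular feasible point. For example, reversing the sign of $WXW^\top$ gives the gap $n-2$ for every nonscalar $W$, even one of rank one. Subtracting $\delta\operatorname{tr}(X)I$ from $WXW^\top$ gives a gap of at least $n-3$ for every $\delta>0$.

The first line of (1.1) follows from the argument of [9] and standard facts on positive semigroups [3, 12], and we do not claim it as new. The contribution is the second line and the converses that come with it. The closest earlier converses known to us are the least element theorems of Cottle and Veinott [2] and Tamir [13]. They concern inequalities in the componentwise order and do not quantify the failure of a relaxation. The diagonal analogue of (1.1) is in fact false, since a diagonal $A$ cannot spread a defect of $\Pi$ to coordinates that $\Pi$ leaves uncoupled.

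Section 2 contains the upper bounds and a perturbation result. Section 3 gives two constructions, proves (1.1), and derives its consequences. Section 4 concludes.

## 2. Preliminaries

Write $L_A(X):=AX+XA^\top$ and $\pi(u,v):=v^\top\Pi(uu^\top)v$. Let $P_E$ be the orthogonal projector onto a subspace $E$. We use the following terms.

- A *negative pair* is a pair $(u,v)$ with $u^\top v=0$ and $\pi(u,v)<0$.
- A matrix $X\in\mathcal S^n_+$ is *admissible* if $z^\top\Pi(X)z\le0$ for all $z\in\ker X$.
- A matrix $X\in\mathcal S^n_+$ *carries a negative pair* if some negative pair $(u,z)$ has $u\in\operatorname{range}X$ and $z\in\ker X$. By the spectral decomposition, this holds whenever $z^\top\Pi(X)z<0$ for some $z\in\ker X$.

Adding a map $L_C$ to $\Pi$ changes neither these notions nor the family of feasible sets. They are also preserved by a change of coordinates with an invertible $S$:
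$$X\mapsto SXS^\top,\quad \Pi\mapsto S\,\Pi(S^{-1}\cdot S^{-\top})S^\top,\quad A\mapsto SAS^{-1},\quad B\mapsto SB,\quad (u,v)\mapsto(Su,S^{-\top}v).$$
Schatten norms are not preserved, and they always refer to the original coordinates. We use the standard facts that $\|X\|_p^p$ is continuous, concave and strictly increasing on $\mathcal S^n_+$ for $0<p\le1$.

**LEMMA 2.1** ([12, Theorem 3]). *A linear map $L$ on $\mathcal S^n$ is cross-positive if and only if $e^{tL}(\mathcal S^n_+)\subseteq\mathcal S^n_+$ for all $t\ge0$.*

**COROLLARY 2.2.** *If $\Pi$ is cross-positive and $\mathcal F(A,B)\neq\emptyset$, then $\mathcal F(A,B)$ has a least element. It is the unique solution of $(P_0)$ and of $(P_p)$ for each $p\in(0,1]$.*

*Proof.* The map $L=L_A+\Pi$ is cross-positive. Put $X_t=\int_0^te^{sL}(BB^\top)\,ds$. Every feasible $X$ satisfies $X=e^{tL}(X)+X_t\succeq X_t$. Hence $X_t$ increases to a limit $X^*\succeq0$ that lies below every feasible matrix. Letting $t\to\infty$ in $X_{t+s}=e^{sL}(X_t)+X_s$ and differentiating at $s=0$ gives $L(X^*)+BB^\top=0$. So $X^*$ is the least element, and it is the unique solution of $(P_p)$.

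For $(P_0)$ we argue as in [9]. A feasible $X\ne X^*$ of the same rank as $X^*$ would have the same range. Then $X^*-\delta(X-X^*)$ would be feasible for small $\delta>0$, a contradiction. $\square$

**LEMMA 2.3.** (i) *A matrix $X\in\mathcal S^n_+$ lies in some $\mathcal F(A,B)$ if and only if it is admissible.*

(ii) *If $\Pi$ is not cross-positive, then some admissible matrix of rank $n-1$ carries a negative pair, and $g_p(\Pi)\le n-1-\rho(\Pi)$.*

*Proof.* (i) Necessity follows by evaluating the equation on $\ker X$. Conversely, let $N=\ker X$ and choose $B$ with $BB^\top=-P_N\Pi(X)P_N$. The matrix $U=-\Pi(X)-BB^\top$ satisfies $P_NUP_N=0$. In an eigenbasis of $X$, take $a_{ij}=U_{ij}/(\lambda_i+\lambda_j)$ if the denominator is nonzero, and $a_{ij}=0$ otherwise.

(ii) For a negative pair $(u,v)$ and small $\delta>0$, the matrix $uu^\top+\delta P_{v^\perp}$ has the required properties. In particular, $\rho(\Pi)\le n-1$.

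An instance has no gap if $B=0$ or if the feasible set is a single point. In any other feasible instance, all feasible matrices have rank at least $\rho(\Pi)$, and there is a nonzero $Y\in\ker(L_A+\Pi)$. Suppose that $X\succ0$ solves $(P_p)$. Strict monotonicity forces $Y$ to be indefinite, so the line $X+\mathbb RY$ meets $\mathcal S^n_+$ in a bounded segment. By concavity, one of its singular endpoints also solves $(P_p)$. $\square$

**LEMMA 2.4.** *Let $X_0\in\mathcal S^n_+$ have rank $k$ and carry a negative pair. Then there are negative pairs $(u,v_1),\dots,(u,v_k)$ with $v_i^\top X_0v_j=\delta_{ij}$.*

*Proof.* Let $(u_0,z)$ be a pair carried by $X_0$, with $\|z\|=1$. Choose a basis $w_1,\dots,w_k$ of $\operatorname{range}X_0$ with $w_i^\top X_0w_j=\delta_{ij}$. After rotating this basis, all $c_i:=u_0^\top w_i$ are nonzero. Put $u=u_0-z/s$ and $v_i=w_i+sc_iz$. Then $u^\top v_i=0$ and $v_i^\top X_0v_j=\delta_{ij}$. Moreover, $\pi(u,v_i)/(sc_i)^2\to\pi(u_0,z)<0$ as $s\to\infty$. $\square$

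The next proposition will reduce a feasible set to a segment while keeping a prescribed low rank matrix feasible. Fix a subspace $R$ of dimension $k$, and let $\mathcal T_R=\{T\in\mathbb R^{n\times n}:TR\subseteq R\}$. Call $Y\in\mathcal S^n$ *$R$-regular* if it is diagonal and invertible in some coordinates in which $R=\operatorname{span}(e_1,\dots,e_k)$. For such $Y$, the map $T\mapsto L_T(Y)$ sends $\mathcal T_R$ onto $\mathcal S^n$. Indeed, in those coordinates $T=\operatorname{up}(U)Y^{-1}$ solves $L_T(Y)=U$, where $\operatorname{up}(U)$ is the upper triangular matrix with $\operatorname{up}(U)+\operatorname{up}(U)^\top=U$.

**PROPOSITION 2.5.** *Suppose that $\pi(u,z)\ne0$ for some $z\in R^\perp$ and $u\perp z$. Let $L=L_A+\Pi$, and let $Y\in\ker L$ be $R$-regular. Then there are $T\in\mathcal T_R$ and $\tilde Y$, arbitrarily close to $0$ and $Y$ respectively, with $\ker(L+L_T)=\mathbb R\tilde Y$.*

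*Proof.* We first find one such pair with no closeness requirement. Let $N=R^\perp$. The set of $c\in u^\perp$ with $\pi(u,c)\pi(u,z)>0$ is open in $u^\perp$ and contains $z$. It therefore contains a basis of $u^\perp$ that includes a basis of $N\cap u^\perp$. Add a vector $c$ with $c^\top u=1$, taken from $N$ if $N\not\subseteq u^\perp$. Use these $n$ vectors as the rows of a coordinate change, listing a basis of $N$ last.

In the new coordinates, $R=\operatorname{span}(e_1,\dots,e_k)$ and $u=e_l$ for some $l$. The numbers $L(e_le_l^\top)_{ii}=\pi(e_l,e_i)$, $i\ne l$, are nonzero and have a common sign. For $t>0$ put
$$Z_t=e_le_l^\top+t(I-e_le_l^\top),\qquad T_t=-\operatorname{up}(L(Z_t))Z_t^{-1}\in\mathcal T_R.$$
Then $(L+L_{T_t})(Z_t)=0$. As $t\to0$,
$$t(L+L_{T_t})\to L_{T_*},\qquad T_*=-\operatorname{up}(L(e_le_l^\top))(I-e_le_l^\top).$$
The matrix $T_*$ is triangular. Its diagonal entries $\theta_i$ satisfy $\theta_l=0$, and the others are nonzero with a common sign. Exactly one of the eigenvalues $\theta_i+\theta_j$, $i\le j$, of $L_{T_*}$ is therefore zero. By lower semicontinuity of the rank, $\ker(L+L_{T_t})=\mathbb RZ_t$ for small $t$. Fix such a $t$, and write $T'=T_t$ and $Y'=Z_t$.

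Now let $Y_s=(1-s)Y+sY'$, and define $\Lambda_s:\mathcal T_R\to\mathcal S^n$ by $\Lambda_s(T)=L_T(Y_s)$. Both $\Lambda_0$ and $\Lambda_1$ are onto. Hence
$$T(s)=sT'-\Lambda_s^*(\Lambda_s\Lambda_s^*)^{-1}\big(\Lambda_s(sT')+L(Y_s)\big)$$
is a rational function of $s$ with no pole at $0$ or $1$. It satisfies $T(0)=0$, $T(1)=T'$ and $(L+L_{T(s)})(Y_s)=0$. Some minor of $L+L_{T(s)}$ of order $\dim\mathcal S^n-1$ is nonzero at $s=1$. Being rational in $s$, it is nonzero for all small $s>0$. For such $s$, take $T=T(s)$ and $\tilde Y=Y_s$. $\square$

## 3. Main result

We prepare the lower bound with two constructions. The first produces a feasible set that is a segment, with one prescribed endpoint and one endpoint near zero. Blocks refer to the splitting $n=k+h$.

**PROPOSITION 3.1.** *Let $X_0$ be admissible of rank $k$, $1\le k\le n-1$. Assume that*

(a) *there are negative pairs $(u,v_1),\dots,(u,v_k)$ with $v_i^\top X_0v_j=\delta_{ij}$;*

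(b) *$\pi(u',z)\ne0$ for some $z\in\ker X_0$ and $u'\perp z$.*

*Then there are matrices $X_1$ of rank $n-1$, arbitrarily close to $0$, and corresponding $A,B$ such that $\mathcal F(A,B)$ is the segment $[X_0,X_1]$. Its interior points are positive definite.*

*Proof.* Let $E=\{v_1,\dots,v_k\}^\perp$ and $Z=uu^\top+\delta P_E$, with $\delta>0$ so small that $v_i^\top\Pi(Z)v_i<0$ for all $i$. Change coordinates, using as rows $v_1,\dots,v_k$ followed by a $Z$-orthonormal basis of $\ker X_0$. Then
$$X_0=I_k\oplus0,\qquad Z=0\oplus I_h,\qquad e_i^\top\Pi(Z)e_i<0\quad(i\le k).$$
Write $X_0=\operatorname{Diag}(x)$. For small $\epsilon>0$, let $X'=\operatorname{Diag}(y)$, where $y_i=(i-1)\epsilon^2$ for $i\le k$ and $y_i=\epsilon$ for $i>k$. For $i\le k$ put
$$q_i:=\frac{e_i^\top\Pi(y_iX_0-X')e_i}{1-y_i}=-\epsilon\,e_i^\top\Pi(Z)e_i+O(\epsilon^2)>0.$$
Since $X_0$ is admissible, $Q:=\operatorname{Diag}(q)\oplus(-\Pi(X_0)_{22})$ is positive semidefinite.

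We seek $A_0$ such that $L=L_{A_0}+\Pi$ sends both $X_0$ and $X'$ to $-Q$. Let $U=-Q-\Pi(X_0)$ and $V=-Q-\Pi(X')$. Entry by entry, the requirement is
$$a_{ij}x_j+a_{ji}x_i=U_{ij},\qquad a_{ij}y_j+a_{ji}y_i=V_{ij}\qquad(i\le j).$$
For $i<j$ and $i\le k$, this system has determinant $x_jy_i-x_iy_j\ne0$. For $i=j\le k$, it is consistent by the choice of $q_i$. For $i,j>k$, the first equation reads $0=0$ and the second is solvable. So $A_0$ exists.

The matrix $Y=X'-X_0$ lies in $\ker L$ and is $R$-regular for $R=\operatorname{range}X_0$. By (b), Proposition 2.5 provides $T$ near $0$ and $\tilde Y$ near $Y$. Since $TR\subseteq R$, the matrix $L_T(X_0)$ vanishes outside the leading $k\times k$ block. Thus $Q-L_T(X_0)\succeq0$. Taking $A=A_0+T$ and $BB^\top=Q-L_T(X_0)$, we get
$$\mathcal F(A,B)=(X_0+\mathbb R\tilde Y)\cap\mathcal S^n_+.$$

We have $\tilde Y_{22}\succ0$. The Schur complement $C$ of this block in $\tilde Y$ is close to $\operatorname{Diag}(y_1-1,\dots,y_k-1)$. So the smallest eigenvalue of $C$ is simple and equals $-1/t_1$, with $t_1$ close to $1$. For $t>0$, the corresponding Schur complement in $X_0+t\tilde Y$ is $I_k+tC$. Therefore $X_0+t\tilde Y$ is feasible exactly for $0\le t\le t_1$, and it is positive definite for $0<t<t_1$. The endpoint $X_1=X_0+t_1\tilde Y$ has rank $n-1$. It is as close as we wish to $X'$, which tends to $0$ with $\epsilon$. $\square$

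When (b) fails, the equation can contain an ordinary homogeneous Lyapunov equation as a subsystem, with many independent solutions. The second construction handles this situation without reducing the feasible set to a segment.

**PROPOSITION 3.2.** *Let $R$ be a subspace of dimension $k\ge1$, and let $N=R^\perp$ have dimension $h\ge2$. Assume that*

(i) *$P_N\Pi(Y)P_N=0$ for all $Y\in\mathcal S^n$;*

(ii) *$P_N\Pi(Y)=0$ whenever $\operatorname{range}Y\subseteq R$;*

(iii) *$z^\top\Pi(uu^\top)v\ne0$ for some $z\in N$, $v\in\mathbb R^n$ and $u\in\{z,v\}^\perp$.*

*Then for each $p\in(0,1]$ there are $A,B$ and $X_0\in\mathcal F(A,B)$ of rank $k$ such that $X_0$ does not solve $(P_p)$, and every other feasible matrix has rank at least $n-1$.*

*Proof. Step 1: coordinates.* By (i), $v\notin N$, and by (ii), $u\notin R$. So $R$ has a complement $E$ with $u\in E\subseteq v^\perp$. Take an orthonormal basis of $R$ whose last $k-1$ vectors are orthogonal to $v$, followed by a basis of $E$. In these coordinates, $v$ is a multiple of the first unit vector, and $u,z$ may be regarded as vectors in $\mathbb R^h$. Schatten norms of matrices with range in $R$ are unchanged. From now on $e_1\in\mathbb R^k$. For $w\in\mathbb R^h$ put $\Phi(w)=\Pi(0\oplus ww^\top)_{21}$. Replacing $z$ by $-z$ if necessary, we have $z^\top\Phi(u)e_1>0$.

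Let $m=\lceil h/2\rceil$, and choose an $m$-dimensional subspace $\mathcal U\subseteq\mathbb R^h$ with $u\in\mathcal U\subseteq z^\perp$. Take a basis $u_1,\dots,u_m$ of $\mathcal U$ consisting of vectors near $u$, and a basis $z_1,\dots,z_{h-m}$ of $\mathcal U^\perp$ consisting of vectors near $z$. If $h$ is odd, also take $z_m$ near $z$ with $z_m^\top u_l=0$ for $l<m$ and $z_m^\top u_m>0$. By continuity, all the numbers $z^\top\Phi(u_l)e_1$ and $z_j^\top\Phi(u_l)e_1$ are positive.

The vectors $z_1,\dots,z_m$ are independent, so we can choose $u_j'$, $j\le h-m$, with $z_l^\top u_j'=\delta_{lj}$ for all $l\le m$. Pass to the basis $u_1,u_1',u_2,u_2',\dots$ of $\mathbb R^h$. It consists of $m$ blocks of size two, except that the last block has size one if $h$ is odd. The last coordinate functional of block $j$ is a positive multiple of $z_j$. The entries of $z$ at the positions of the $u_l$ are zero.

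For $x\in\mathbb R^m$, put
$$F_0(x)=\sum_lx_l\Phi(u_l),\qquad K(x)=e_1z^\top F_0(x)+F_0(x)^\top ze_1^\top.$$
There is $c>0$ such that, for all $x\ge0$,
$$e_1^\top K(x)e_1\ge c\|x\|,\quad\text{and the last entry of each block of }F_0(x)e_1\text{ is at least }c\|x\|.\tag{3.1}$$

*Step 2: the matrix $A$.* Let $\tau$ be large. Define block diagonal matrices $D$ and $J$ of order $h$ by
$$D_j=\begin{bmatrix}1&0\\0&\tau^{-2}\end{bmatrix},\qquad J_j=j\tau^4\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
with $D_m=1$ and $J_m=0$ for a block of size one. Put
$$M=DJD^{-1},\quad\Gamma=2\tau^2e_1z^\top,\quad G=\begin{bmatrix}I&\Gamma\\0&I\end{bmatrix},\quad A=G\begin{bmatrix}-\tau I&0\\0&M\end{bmatrix}G^{-1}.$$
Let $L=L_A+\Pi$. Write $Y=G\hat YG^\top$ and $F=\Pi(Y)_{21}$. By (i), the equation $L(Y)=0$ is equivalent to
$$M\hat Y_{22}+\hat Y_{22}M^\top=0,\qquad \hat Y_{21}=(\tau I-M)^{-1}F,\qquad 2\tau\hat Y_{11}=\Pi(Y)_{11}-\Gamma F-F^\top\Gamma^\top.\tag{3.2}$$
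The first equation says that $D^{-1}\hat Y_{22}D^{-1}$ commutes with $J$. Since $J$ has simple eigenvalues, this means that $Y_{22}=\hat Y_{22}=\bigoplus_jx_jD_j^2$ for some $x\in\mathbb R^m$.

*Step 3: the kernel of $L$.* Let $L(Y)=0$. The constants below depend only on $\Pi$ and the choices in Step 1. The matrix $(\tau I-M)^{-1}$ has norm at most $\tau^{-2}$ on blocks of size two. It equals $\tau^{-1}$ on a block of size one, where $z$ vanishes. Consequently,
$$\hat Y_{21}=O(\|F\|/\tau),\qquad z^\top\hat Y_{21}=O(\|F\|/\tau^2),\qquad\hat Y_{22}z=O(\|x\|/\tau^4).$$
Expanding $Y=G\hat YG^\top$ gives
$$Y_{21}=O(\|F\|/\tau+\|x\|/\tau^2),\qquad Y_{11}=\hat Y_{11}+O(\|F\|+\|x\|).\tag{3.3}$$
By (ii), $F$ does not depend on $Y_{11}$, so $F=F_0(x)+O(\|F\|/\tau+\|x\|/\tau^2)$. For large $\tau$ this yields
$$F=F_0(x)+O(\|x\|/\tau).\tag{3.4}$$
The last equation of (3.2) now gives $\hat Y_{11}=-\tau K(x)+O(\|x\|+\|\hat Y_{11}\|/\tau)$, and hence
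$$\hat Y_{11}=-\tau K(x)+O(\|x\|).\tag{3.5}$$
In particular, $x=0$ implies $Y=0$. So $L$ is injective, and hence bijective, on its invariant subspace $\{Y:Y_{22}=0\}$. This subspace contains $L(0\oplus\bigoplus_jx_jD_j^2)$ for every $x$. Therefore each $x\in\mathbb R^m$ arises from exactly one $Y\in\ker L$.

Let $H=D^{-1}\hat Y_{21}$. Its block rows are $H_j=(\tau I-J_j)^{-1}D_j^{-1}F^{(j)}$, where $F^{(j)}$ is block row $j$ of $F$. Thus $H_j=O(\|x\|/\tau)$. The matrix $\tau I-J_j$ is a multiple of an orthogonal matrix, and the spectral norm of $D_j^{-1}$ is its last diagonal entry. By (3.1) and (3.4), there is a constant $\gamma$, independent of large $\tau$, such that
$$0<\|H_j\|\le\gamma\|H_je_1\|\qquad\text{for all }j\text{ and all nonzero }x\ge0.\tag{3.6}$$

*Step 4: the feasible set.* Let $\Delta=1\oplus(\gamma^2+1)I_{k-1}$ and $X_0=\Delta\oplus0$. By (ii), $-L(X_0)=2\tau X_0-\Pi(X_0)$ is positive semidefinite for large $\tau$. Write it as $BB^\top$. For $Y\in\ker L$, the matrix $X_0+Y$ is congruent to
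$$\begin{bmatrix}\Delta+\hat Y_{11}&H^\top\\H&\bigoplus_jx_jI\end{bmatrix}.$$

Suppose that $X_0+Y\succeq0$ and $Y\ne0$. Then $x\ge0$ and $x\neq0$. Every $H_j$ is nonzero by (3.6), so every $x_j$ is positive. Hence
$$\Sigma:=\Delta+\hat Y_{11}-\sum_jH_j^\top H_j/x_j\succeq0.$$
By (3.1) and (3.5), the first diagonal entry of $\Delta+\hat Y_{11}$ is at most $1-c\tau\|x\|/2$. It follows that $\|x\|\le2/(c\tau)$ and $\sum_j\|H_je_1\|^2/x_j\le1$. By (3.6), the sum subtracted in $\Sigma$ has norm at most $\gamma^2$. The trailing $(k-1)\times(k-1)$ block of $K(x)$ is zero, so the trailing block of $\Sigma$ is at least $(1-O(1/\tau))I_{k-1}$. Therefore
$$\operatorname{rank}(X_0+Y)=h+\operatorname{rank}(\Sigma)\ge n-1.$$

It remains to improve on $X_0$. Let $K_1=K(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. The derivative of $\operatorname{tr}(\Delta-\sigma K_1)^p$ at $\sigma=0$ is
$$-p\operatorname{tr}(\Delta^{p-1}K_1)=-p\,e_1^\top K_1e_1<0.$$
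Fix $\sigma>0$ with $\Delta-\sigma K_1\succ0$ and $\operatorname{tr}(\Delta-\sigma K_1)^p<\operatorname{tr}\Delta^p$. Take the $Y\in\ker L$ with $x=(\sigma/\tau)\mathbf 1$. As $\tau\to\infty$, the estimates of Step 3 give $\Sigma\to\Delta-\sigma K_1$ and $X_0+Y\to(\Delta-\sigma K_1)\oplus0$. For large $\tau$, the matrix $X_0+Y$ is thus feasible, and $\|X_0+Y\|_p^p<\|X_0\|_p^p$. $\square$

We now show that the two constructions cover every map that is not cross-positive.

**THEOREM 3.3.** *Let $n\ge2$ and $p\in(0,1]$, and let $\Pi:\mathcal S^n\to\mathcal S^n$ be linear and not cross-positive. Then there are $A,B\in\mathbb R^{n\times n}$ such that $(P_0)$ has optimal value $\rho(\Pi)$, while every solution of $(P_p)$ has rank at least $n-1$. Consequently, (1.1) holds for every linear map on $\mathcal S^n$.*

*Proof.* Put $k=\rho(\Pi)$. It suffices to find an instance with a feasible $X_0$ of rank $k$ that does not solve $(P_p)$, and with all other feasible matrices of rank at least $n-1$. Each of Propositions 3.1 and 3.2 provides such an instance when its hypotheses hold. Formula (1.1) then follows from Corollary 2.2 and Lemma 2.3.

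*Case 1: some admissible matrix of rank $k$ carries a negative pair.* This pair gives hypothesis (b) of Proposition 3.1, and Lemma 2.4 gives (a).

Assume from now on that Case 1 fails. Then $k\le n-2$ by Lemma 2.3(ii). Take an admissible $\bar X$ of rank $k$, with range $R$ and kernel $N$. We have $\pi\ge0$ on $R\times N$. For $u\in R$ and small $\delta>0$, the matrix $\bar X-\delta uu^\top$ is positive semidefinite with range $R$. Therefore
$$0\le\delta\,\pi(u,z)\le z^\top\Pi(\bar X)z\le0\qquad(z\in N).$$
So $\pi$ vanishes on $R\times N$, and every positive semidefinite matrix with range $R$ is admissible.

*Case 2: $\pi(u',z)\ne0$ for some $z\in N$ and $u'\perp z$.* Take a negative pair $(u,v)$. After a small rotation of both vectors, we may assume $u\notin R$, so that $u^\perp+N=\mathbb R^n$. The set $\{v'\in u^\perp:\pi(u,v')<0\}$ is nonempty and open in $u^\perp$. It thus contains vectors $v_1,\dots,v_k$ that are independent modulo $N$. Define $X_0\succeq0$ by $\ker X_0=N$ and $v_i^\top X_0v_j=\delta_{ij}$. This matrix is admissible, and Proposition 3.1 applies.

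*Case 3: $\pi(u,z)=0$ whenever $z\in N$ and $u\perp z$.* We verify the three hypotheses of Proposition 3.2.

Since $\dim N\ge2$, the polynomial $u^\top z$ on $\mathbb R^n\times N$ is irreducible, and it changes sign. Such a polynomial divides every polynomial that vanishes on its real zero set [1, Theorem 4.5.1]; this fact is used in the same way in [5]. Comparing degrees, $\pi(u,z)=2(u^\top z)(z^\top Cu)$ on $\mathbb R^n\times N$ for some matrix $C$. After replacing $\Pi$ by $\Pi-L_C$, hypothesis (i) holds.

Suppose that (ii) fails. By (i) and linearity, there are $X\succeq0$ with range $R$ and $v\in R$ such that $P_N\Pi(X)v\ne0$. For $b\in N$, put
$$X'=(I+\epsilon bv^\top)X(I+\epsilon vb^\top).$$
At $\epsilon=0$ this matrix does not depend on $b$. By the implicit function theorem, the equation $b=P_N\Pi(X')v$ has a solution $b$ near $P_N\Pi(X)v$ for all small $\epsilon>0$. The kernel of $X'$ consists of the vectors $z'=z-\epsilon(b^\top z)v$ with $z\in N$. By (i),
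$$z'^\top\Pi(X')z'=(b^\top z)^2\big(-2\epsilon+\epsilon^2v^\top\Pi(X')v\big).$$
This is nonpositive, and it is negative for $z=b$. So $X'$ is an admissible matrix of rank $k$ carrying a negative pair, which we have excluded.

Suppose that (iii) fails. Take a negative pair $(u,v)$. By (i), $v\notin N$, so $N'=(N\cap u^\perp)\oplus\mathbb Rv$ has dimension at least $\dim N$. For small $\delta>0$, the matrix $X'=uu^\top+\delta P_{N'^\perp}$ has kernel $N'$ and satisfies $v^\top\Pi(X')v<0$. It is a sum of matrices $ww^\top$ with $w\perp N'$. By (i) and the failure of (iii),
$$(z+tv)^\top\Pi(X')(z+tv)=t^2v^\top\Pi(X')v\qquad(z\in N\cap u^\perp,\ t\in\mathbb R).$$
So $X'$ is admissible and carries a negative pair. It is nonzero of rank at most $k$, and hence of rank $k$. This is again excluded.

Thus Proposition 3.2 applies, and the proof is complete. $\square$

The first consequence is that each of the three main conclusions of [9] forces cross-positivity by itself.

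**COROLLARY 3.4.** *Fix $p\in(0,1]$. The following are equivalent for a linear map $\Pi$ on $\mathcal S^n$.*

(a) *$\Pi$ is cross-positive.*

(b) *Every nonempty $\mathcal F(A,B)$ has a least element.*

(c) *Problem $(P_0)$ has a unique solution whenever it is feasible.*

(d) *Problems $(P_0)$ and $(P_p)$ have the same solutions for all $A$ and $B$.*

*Proof.* Corollary 2.2 shows that (a) implies the rest. If (a) fails, apply Lemma 2.4 and Proposition 3.1 to the matrix of Lemma 2.3(ii). We obtain a feasible set $[X_0,X_1]$ with both endpoints of rank $n-1$, a positive definite interior, and $\|X_1\|_p<\|X_0\|_p$. This contradicts (c) and (d). The matrix $X_1-X_0$ is indefinite, since otherwise the feasible set would contain a ray. So (b) fails too. $\square$

Cross-positive maps form a strictly larger class than those arising from extended Lyapunov equations, even with several noise matrices [5]. The difference disappears when the same map acts blockwise on many subsystems.

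**COROLLARY 3.5.** *Let $\Pi$ be a linear map on $\mathbb R^{n\times n}$ that commutes with transposition, and let $\Pi_d$ act on $\mathcal S^{dn}$ by applying $\Pi$ to each $n\times n$ block. Let $p\in(0,1]$. If $\Pi$ has the form*
$$\Pi(X)=CX+XC^\top+\sum_iW_iXW_i^\top,\tag{3.7}$$
*then $g_p(\Pi_d)=0$ for all $d$. Otherwise, $g_p(\Pi_d)\ge dn-n-1$ for all $d\ge n$.*

*Proof.* If (3.7) holds, then $\Pi_d$ has the same form and is cross-positive. The converse is the real version of Lindblad's theorem [6], whose standard proof we recall. If $\Pi_d$ is cross-positive for some $d\ge n$, then so is $\Pi_n$. With $\omega=\sum_ie_i\otimes e_i$, the matrix $\Pi_n(\omega\omega^\top)$ is then positive semidefinite on $\omega^\perp$. So it equals $c\omega^\top+\omega c^\top+\sum_iw_iw_i^\top$ for some vectors $c,w_i$. Writing $c=(I\otimes C)\omega$ and $w_i=(I\otimes W_i)\omega$ and comparing blocks gives (3.7).

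Hence, if (3.7) fails, $\Pi_d$ is not cross-positive for any $d\ge n$. The matrix $I_n\oplus0$ is admissible, so $\rho(\Pi_d)\le n$. Now apply (1.1). $\square$

**EXAMPLE 3.6.** Let $p\in(0,1]$.

(a) Let $\Pi(X)=-WXW^\top$ with $W\notin\mathbb RI$. Every $X\succeq0$ is admissible, and any nonzero $u$ that is not an eigenvector of $W$ gives a negative pair. So $g_p(\Pi)=n-2$.

(b) Let $n\ge3$ and $\Pi(X)=WXW^\top-\delta\operatorname{tr}(X)I$ with $\delta>0$. Nonzero vectors $u$ and $v\in\{u,Wu\}^\perp$ form a negative pair. The projector onto an invariant subspace of $W$ of dimension one or two is admissible. So $g_p(\Pi)\ge n-3$.

(c) Let $\Pi(X)=\operatorname{tr}(X)(I_r\oplus-I_{n-r})$ with $1\le r\le n-1$. Then $(e_1,e_n)$ is a negative pair, and $\rho(\Pi)=r$ by the law of inertia. So every gap from $0$ to $n-2$ occurs among maps that are not cross-positive.

(d) Let $n=2d\ge4$ and $\Pi(X)=0\oplus\Psi(X_{11})$, where $\Psi$ is a linear map on $\mathcal S^d$. Then $\rho(\Pi)=1$, since $\Pi(e_ne_n^\top)=0$. The map $\Pi$ is cross-positive exactly when the biquadratic form $y^\top\Psi(xx^\top)y$ is nonnegative, and testing this is NP-hard [7]. It is therefore NP-hard to decide whether a given rational $\Pi$ has gap $0$ or gap $n-2$.

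## 4. Conclusions

We have determined the worst-case rank error of the Schatten $p$-norm relaxation, $0<p\le1$, for every linear noise term in a generalized Lyapunov equation. The equivalence theorem of [9] extends to the cross-positive maps and to no others. Outside this class, the elementary bound $n-1-\rho(\Pi)$ is always attained, so no better approximate guarantee holds uniformly in $A$ and $B$. The instances that attain it may depend on $p$, and $A$ ranges over all real matrices. We have not determined the gap when $A$ is required to be stable or symmetric.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[2] R.W. Cottle and A.F. Veinott, Jr. Polyhedral sets having a least element. *Math. Program.*, 3:238–249, 1972.

[3] T. Damm. *Rational Matrix Equations in Stochastic Control*. Springer, Berlin, 2004.

[4] M.S. Gowda and J. Tao. Z-transformations on proper and symmetric cones. *Math. Program.*, 117:195–221, 2009.

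[5] I. Klep, K. Šivic, and A. Zalar. Cross-positive linear maps, positive polynomials and sums of squares. arXiv:2401.17425.

[6] G. Lindblad. On the generators of quantum dynamical semigroups. *Comm. Math. Phys.*, 48:119–130, 1976.

[7] C. Ling, J. Nie, L. Qi, and Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM J. Optim.*, 20:1286–1310, 2009.

[8] Z. Luo, J. Tao, and N. Xiu. Lowest-rank solutions of continuous and discrete Lyapunov equations over symmetric cone. *Linear Algebra Appl.*, 452:68–88, 2014.

[9] Z. Luo and N. Xiu. Exact relaxation for the semidefinite matrix rank minimization problem with extended Lyapunov equation constraint. *Electron. J. Linear Algebra*, 27, 2014.

[10] M. Mesbahi and G.P. Papavassilopoulos. On the rank minimization problem over a positive semidefinite linear matrix inequality. *IEEE Trans. Automat. Control*, 42:239–243, 1997.

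[11] P.A. Parrilo and S. Khatri. On cone-invariant linear matrix inequalities. *IEEE Trans. Automat. Control*, 45:1558–1563, 2000.

[12] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.

[13] A. Tamir. Minimality and complementarity properties associated with Z-functions and M-functions. *Math. Program.*, 7:17–31, 1974.
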